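\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Multiscale tangent collections]{Multiscale tangent collections to sets and no-gap optimality conditions of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We attach to an arbitrary set a family of finite collections of tangent directions and use it to strengthen Gorokhovik's high-order necessary conditions for constrained minimizers. In a space of finite dimension $d$ the new conditions of order $k$ have no gap: their strict form is equivalent to growth of order $k$, and no test based on the first $k$ derivatives of the objective can do better. Collections of at most $kd(2k-3)^{d-1}$ vectors suffice, and for fixed $d$ the rate $k^d$ is optimal.
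\end{abstract}

\maketitle

\section{Introduction}

Optimality conditions based on tangent vectors separate the two ingredients of a constrained problem. The feasible set is replaced by a local approximation that does not depend on the objective, and the derivatives of the objective are evaluated on this approximation. This paper constructs, for every order $k$, an approximation which in finite dimensions loses no information relevant at that order, whatever the feasible set.

We use the following notation. The space $X$ is a real normed space, $Q\subset X$, $\bar x\in Q$, and $k\ge2$ is an integer. The family of sequences of positive numbers tending to zero is denoted by $S(0)$. For $a\in\R^N$ we write $a\succ0$ if $a\ne0$ and its first nonzero entry is positive, and $a\succeq0$ if $a\succ0$ or $a=0$. The relations $a\prec0$ and $a\preceq0$ mean $-a\succ0$ and $-a\succeq0$.

Tangent sets of arbitrary order go back to Hoffmann and Kornstaedt \cite{HK}. They may be empty, and at order two this led to the asymptotic tangent cone of Penot \cite{P98} and of Cambini, Martein and Vlach \cite{CMV}; see also \cite{P17}. Gorokhovik \cite{G} carried the construction to all orders. His extended tangent cone $T^kQ(\bar x,h_1,\dots,h_{k-1})$ consists of the vectors $w$ such that
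\begin{equation}\label{ext}
\bar x+t_nh_1+\dots+t_n^{k-1}h_{k-1}+t_n^{k-1}\tau_nw_n\in Q
\end{equation}
for some $(t_n),(\tau_n)\in S(0)$ and $w_n\to w$. The choice $\tau_n=t_n$ gives the proper tangent set $T^k_{pr}Q(\bar x,h_1,\dots,h_{k-1})$, and the requirement $\tau_n/t_n\to\infty$ gives the asymptotic cone $T^k_\infty Q(\bar x,h_1,\dots,h_{k-1})$.

For a function $f$ that is $k$ times Fr\'echet differentiable at $\bar x$, and for $\h=(h_1,\dots,h_N)\in X^N$, put
\begin{equation}\label{Ds}
D_sf(\h)=\sum_{j=1}^k\frac1{j!}\sum_{i_1+\dots+i_j=s}f^{(j)}(\bar x)[h_{i_1},\dots,h_{i_j}],\qquad s=1,\dots,N,
\end{equation}
and $Df(\h)=(D_1f(\h),\dots,D_Nf(\h))$. The main result of \cite{G}, Theorem~1 there, can be stated as follows. If $\bar x$ is a local minimizer of $f$ over $Q$ and $Df(h_1,\dots,h_{k-1})=0$, then
\begin{equation}\label{gor}
\begin{aligned}
D_kf(h_1,\dots,h_{k-1},w)&\ge0&&\text{for }w\in T^k_{pr}Q(\bar x,h_1,\dots,h_{k-1}),\\
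f'(\bar x)w&\ge0&&\text{for }w\in T^k_\infty Q(\bar x,h_1,\dots,h_{k-1}).
\end{aligned}
\end{equation}
These conditions are far from sufficient, and the cause lies in the cones. We give two curves in $\R^3$ whose extended tangent cones of all orders coincide, although one quadratic form has a strict minimum on the first curve and a strict maximum on the second (Examples \ref{ex1} and \ref{ex2}).

At order two the gap between necessary and sufficient conditions has been studied extensively. It is closed under second-order or parabolic regularity \cite{BCS,MMS}, or by means of a curvature functional that depends on $f'(\bar x)$ \cite{CW}. For further results on nonconvex sets see \cite{GYZ,OYZ,T}. At higher orders, Cartis, Gould and Toint \cite{CGT} obtain necessary conditions along feasible arcs. Growth of order $k$ is characterized by Studniarski \cite{S} and Ivanov \cite{I} through lower directional derivatives. These are lower limits of difference quotients in which the objective and the feasible set are not separated. Pham treats semialgebraic problems by tangency varieties \cite{Ph1} and studies when minimality is decided by a Taylor polynomial \cite{Ph2}. We know of no earlier no-gap conditions of order $k\ge3$ for arbitrary sets in terms of tangent vectors independent of the objective.

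Our approach keeps the expressions \eqref{Ds} and changes the notion of tangency: the powers $t_n,t_n^2,\dots$ are replaced by an arbitrary asymptotic scale. In Section~2 we define the resulting \emph{$k$-tangent collections}. We prove that in dimension $d$ every sequence approaching $\bar x$ has a subsequence described, up to order $k$, by a collection of at most $kd(2k-3)^{d-1}$ vectors, and that $k\sum_{i<d}(k-1)^i$ vectors may be needed. In Section~3 we show that the single condition
\[
Df(\h)\succeq0
\]
is necessary in every normed space and contains both parts of \eqref{gor}. In finite dimensions its strict form $Df(\h)\succ0$ is necessary and sufficient for growth of order $k$, with no assumption on $Q$. We also obtain an exact formula for the growth constant and show that neither condition can be improved (Theorem~\ref{main}).

Several ideas are borrowed. High-order tangent objects acting linearly on Taylor polynomials appear in O'Farrell and Watson \cite{OW}. Lemma~\ref{basis} is a dual form of the known extraction of successive limit directions from a sequence; compare \cite{CM}. The proof of Lemma~\ref{curve} follows the method of perturbing inequalities and counting critical points, used by Koll\'ar \cite{K} for \L ojasiewicz exponents and by Basu and Roy \cite{BR} for quantitative curve selection. We need a count adapted to our system in order to reach the optimal exponent.

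\section{Multiscale tangent collections}

To a collection $\h=(h_1,\dots,h_N)\in X^N$ of \emph{length} $N$ we associate the arc
\[
\gamma_\h(t)=th_1+t^2h_2+\dots+t^Nh_N.
\]
The \emph{multiplicity} $m(\h)$ is the least $s$ with $h_s\ne0$; it is $\infty$ if $\h=0$. For $s\le N$ the coefficient of $t^s$ in the tensor power $\gamma_\h(t)^{\otimes j}$ is
\[
B_{s,j}(\h)=\sum_{i_1+\dots+i_j=s}h_{i_1}\otimes\dots\otimes h_{i_j}.
\]
Tensor powers of $X$ carry the projective norm. Thus $\|x_1\otimes\dots\otimes x_j\|=\|x_1\|\cdots\|x_j\|$, and continuous $j$-linear forms act on $X^{\otimes j}$ as continuous linear functionals.

Following \cite{G}, we call $\h$ \emph{admissible} if $Q$ contains points $\bar x+\gamma_\h(t_n)+o(t_n^N)$ with $(t_n)\in S(0)$. For $N\ge2$ this means that $h_N\in T^N_{pr}Q(\bar x,h_1,\dots,h_{N-1})$.

\begin{definition}\label{def}
A \emph{scale} of length $N$ is a family of sequences $(\sigma_{1,n}),\dots,(\sigma_{N,n})\in S(0)$ with $\sigma_{s+1,n}=o(\sigma_{s,n})$ for $s<N$. A sequence $(x_n)$ \emph{$k$-generates} $\h\in X^N$ at $\bar x$ if, for some scale,
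\begin{equation}\label{gen}
(x_n-\bar x)^{\otimes j}=\sum_{s=1}^N\sigma_{s,n}B_{s,j}(\h)+o(\sigma_{N,n}),\qquad j=1,\dots,k.
\end{equation}
The collection $\h$ is \emph{$k$-tangent} to $Q$ at $\bar x$ if it is $k$-generated by a sequence in $Q$. It is \emph{complete} if $N=k\,m(\h)$.
\end{definition}

For $j=1$, relation \eqref{gen} reads $x_n=\bar x+\sigma_{1,n}h_1+\dots+\sigma_{N,n}h_N+o(\sigma_{N,n})$; in particular $x_n\to\bar x$. The other relations say that, up to degree $k$, this expansion can be multiplied as though $\sigma_{s,n}$ were $t_n^s$.

We first show that the vectors used in \eqref{gor} are covered by the definition.

\begin{proposition}\label{old}
{\rm(a)} Every admissible collection is $k$-tangent.

{\rm(b)} If $w\in T^k_\infty Q(\bar x,h_1,\dots,h_{k-1})$, then the collection
\[
\hat\h=(0,h_1,0,h_2,\dots,0,h_{k-1},w)\in X^{2k-1}
\]
is $k$-tangent.
\end{proposition}

\begin{proof}
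For (a), take $\sigma_{s,n}=t_n^s$ and expand the tensor powers.

For (b), let $x_n$ be the points \eqref{ext}, with $\tau_n/t_n\to\infty$, and let $\h=(h_1,\dots,h_{k-1})$. Put $\sigma_{s,n}=t_n^{s/2}$ for $s\le2k-2$ and $\sigma_{2k-1,n}=t_n^{k-1}\tau_n$. This is a scale, and \eqref{gen} holds for $\hat\h$ and $j=1$. For $j\ge2$,
\[
(x_n-\bar x)^{\otimes j}=\sum_{s=1}^{k-1}t_n^sB_{s,j}(\h)+O(t_n^k),
\]
and $t_n^k=o(\sigma_{2k-1,n})$. It remains to note that $B_{2s,j}(\hat\h)=B_{s,j}(\h)$, and that $B_{s,j}(\hat\h)=0$ for odd $s\le2k-1$ and $j\ge2$.
\end{proof}

The new collections distinguish sets which the extended tangent cones do not.

\begin{example}\label{ex1}
Fix an irrational $\theta\in(0,1/4)$. For $c\in\R$ let
\[
Q_c=\{(u,u^{1+\theta},cu^{1+2\theta})\mid u\ge0\},\qquad\bar x=0.
\]
We claim that, for all orders and all directions, the sets $T^kQ_c$, $T^k_{pr}Q_c$ and $T^k_\infty Q_c$ do not depend on $c$.

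Suppose that the points \eqref{ext} lie in $Q_c$ and have parameters $u_n$. If some $h_s$ has a nonzero second coordinate, take the least such $s$. Then $u_n\sim bt_n^{s/(1+\theta)}$ with $b>0$, and the exponent is irrational and less than $k-1$. This is impossible, since the first coordinate shows that $u_n$ is a polynomial in $t_n$ up to $o(t_n^{k-1})$. Hence $u_n^{1+\theta}=O(t_n^{k-1}\tau_n)$, and so $u_n^{1+2\theta}=o(t_n^{k-1}\tau_n)$. A change of $c$ therefore changes $w_n$ by $o(1)$, with the same $t_n$ and $\tau_n$. This proves the claim.

Now let $\h^c$ be the collection of length $15$ with arc $(t^5,t^6,ct^7)$. It is complete for $k=3$. Every sequence in $Q_c\setminus\{0\}$ tending to $0$ $3$-generates it, with the scale $\sigma_{5a+b,n}=u_n^{a+b\theta}$, where $0\le b\le4$ and $1\le5a+b\le15$. Indeed, \eqref{gen} is exact for $j=1,2$, and for $j=3$ it says that $x_n^{\otimes3}=u_n^3(1,0,0)^{\otimes3}+o(u_n^3)$.
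\end{example}

For the rest of this section $X=\R^d$ and $\bar x=0$. Let $\cP$ be the space of real polynomials on $\R^d$ of degree at most $k$ that vanish at $0$. Given $\h$, let $c_s(p)$ be the coefficient of $t^s$ in $p(\gamma_\h(t))$. The entries of $x^{\otimes j}$ are the monomials of degree $j$, so \eqref{gen} is equivalent to
\begin{equation}\label{genp}
p(x_n)=\sum_{s=1}^Nc_s(p)\sigma_{s,n}+o(\sigma_{N,n})\qquad\text{for all }p\in\cP.
\end{equation}

A basis $p_1,\dots,p_r,q_1,\dots,q_l$ of $\cP$, with $r\ge1$ and $l\ge0$, is \emph{adapted} to $\h\in X^N$ if there are integers $0<s_1<\dots<s_r=N$ such that
\[
p_i(\gamma_\h(t))=a_it^{s_i}+o(t^{s_i})\ \text{ with }a_i>0,\qquad q_j(\gamma_\h(t))=o(t^N).
\]
For a complete collection Gaussian elimination produces such a basis, since the $k$-th power of a suitable linear form has order exactly $N$ along $\gamma_\h$. The next proposition is a test for tangency that does not mention scales.

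\begin{proposition}\label{crit}
Let $p_1,\dots,p_r,q_1,\dots,q_l$ be adapted to $\h$. A sequence $x_n\to0$ $k$-generates $\h$ if and only if all $p_i(x_n)$ are positive for large $n$ and
\begin{equation}\label{chain}
p_{i+1}(x_n)=o(p_i(x_n))\quad(i<r),\qquad q_j(x_n)=o(p_r(x_n))\quad(j\le l).
\end{equation}
In this case the scale can be chosen so that, for large $n$, \eqref{genp} holds without remainder for $p_1,\dots,p_r$.
\end{proposition}

\begin{proof}
Relation \eqref{genp} gives $p_i(x_n)\sim a_i\sigma_{s_i,n}$ and $q_j(x_n)=o(\sigma_{N,n})$. This proves necessity.

Conversely, put $s_0=0$, $\rho_{0,n}=1$ and $\rho_{s_i,n}=p_i(x_n)/a_i$. Define the remaining $\rho_{s,n}$ by requiring $\log\rho_{s,n}$ to be affine in $s$ on each interval $[s_{i-1},s_i]$. By \eqref{chain} and $p_1(x_n)\to0$, we have $\rho_{s+1,n}=o(\rho_{s,n})$ for $0\le s<N$.

Define $\sigma_{s,n}$ by descending induction on $s$. If $s\notin\{s_1,\dots,s_r\}$, put $\sigma_{s,n}=\rho_{s,n}$. Otherwise put
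\[
\sigma_{s_i,n}=\rho_{s_i,n}-\frac1{a_i}\sum_{s_i<s\le N}c_s(p_i)\sigma_{s,n}.
\]
The same induction shows that $\sigma_{s,n}\sim\rho_{s,n}$. After changing finitely many terms we therefore have a scale. By construction, \eqref{genp} is exact for each $p_i$. It holds for each $q_j$ because $c_s(q_j)=0$ for $s\le N$ and $q_j(x_n)=o(\sigma_{N,n})$. By linearity it holds on $\cP$.
\end{proof}

To find a collection generated by a given sequence, we first choose a basis satisfying \eqref{chain}, and then look for an arc to which this basis is adapted. Curve selection is applied to the inequalities expressing \eqref{chain}, not to $Q$. This is why no assumption on $Q$ is needed.

\begin{lemma}\label{basis}
Let $E$ be a subspace of $\cP$ and $(x_n)$ a sequence in $\R^d$. After passing to a subsequence, $E$ has a basis $p_1,\dots,p_r,q_1,\dots,q_l$ $(r,l\ge0)$ such that $p_i(x_n)>0$ and $q_j(x_n)=0$ for all $i,j,n$, and $p_{i+1}(x_n)=o(p_i(x_n))$ for $i<r$.
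\end{lemma}

\begin{proof}
We use induction on $\dim E$. Let $\ell_n\in E^*$ be evaluation at $x_n$. If $\ell_n=0$ for infinitely many $n$, take $r=0$. Otherwise we may assume that $\ell_n/\|\ell_n\|\to\ell\ne0$. Choose $p_1$ with $\ell(p_1)=1$. Then $p_1(x_n)\sim\|\ell_n\|$, and $p(x_n)=o(p_1(x_n))$ for every $p\in\ker\ell$. Apply the induction hypothesis to $\ker\ell$.
\end{proof}

A nonzero real formal series is called \emph{positive} if its lowest coefficient is positive. The next lemma uses three classical results.

\begin{itemize}
\item Curve selection \cite[Proposition 8.1.13]{BCR}: a point in the closure of a semialgebraic set is the initial point of an analytic arc that lies in the set for small positive values of the parameter.
\item The Tarski--Seidenberg principle \cite{BCR}: a first-order statement about ordered fields that is true over $\R$ is true over every real closed field.
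\item The multihomogeneous B\'ezout bound \cite{MS}: over an algebraically closed field of characteristic zero, a system of $n_1+n_2+n_3$ equations of multidegrees $(d_{i1},d_{i2},d_{i3})$ on $\mathbb P^{n_1}\times\mathbb P^{n_2}\times\mathbb P^{n_3}$ has at most as many isolated solutions as the coefficient of $a^{n_1}b^{n_2}c^{n_3}$ in $\prod_i(d_{i1}a+d_{i2}b+d_{i3}c)$.
\end{itemize}

\begin{lemma}\label{curve}
Let $\nu\ge0$ and $\delta\ge1$ be integers. Let $g_i(u,y,\varepsilon)$, $i\in I$, be finitely many real polynomials on $\R\times\R^\nu\times\R$, of degree at most $\delta$ in $y$ and at most $1$ in $\varepsilon$. Suppose that they include $\varepsilon$ and $\varepsilon\pm y_1,\dots,\varepsilon\pm y_\nu$, and that the origin lies in the closure of the set
\[
\{(u,y,\varepsilon)\mid u>0,\ g_i(u,y,\varepsilon)>0\text{ for all }i\in I\}.
\]
Then there are a positive integer $m\le(\nu+1)(2\delta-1)^\nu$ and real formal power series $y_1(t),\dots,y_\nu(t),\varepsilon(t)$ without constant terms such that all the series $g_i(t^m,y(t),\varepsilon(t))$ are positive.
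\end{lemma}

\begin{proof}
Let $R=\bigcup_q\R((u^{1/q}))$ be the real closed field of Puiseux series. Its algebraic closure $C$ is the field of complex Puiseux series. We regard the $g_i$ as polynomials in $v=(y,\varepsilon)$ over $R$.

Take an arc given by curve selection and reparametrize it so that its first coordinate is a power of the parameter. This gives a point $v^0=(y^0,\varepsilon^0)\in R^{\nu+1}$ such that $\varepsilon^0$ has positive order and $g_i(v^0)>0$ for all $i$. Fix a positive integer $L$ with $3u^L<g_i(v^0)$ for all $i$.

\emph{Step 1. A count of critical points.}
Let $W$ be the space of polynomials over $C$ of degree at most $\delta$ in $y$ and at most $1$ in $\varepsilon$. For $G=(G_i)\in W^I$ and a subset $J\subset I$ with $j\ge1$ elements, let $Z_J(G)$ be the set of $(v,[\lambda])\in C^{\nu+1}\times\mathbb P^{j-1}(C)$ such that
\begin{equation}\label{lagr}
G_i(v)=0\quad(i\in J),\qquad\sum_{i\in J}\lambda_i\nabla_yG_i(v)=0.
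\end{equation}
The space $W$ contains all affine functions of $y$. Hence, for fixed $(v,[\lambda])$, these are $j+\nu$ independent linear conditions on $G$. The pair $(v,[\lambda])$ ranges over a variety of dimension $j+\nu$. So the variety of all triples $(G,v,[\lambda])$ satisfying \eqref{lagr} has dimension $\dim W^I$. By the theorem on the dimension of fibres, there is a nonempty Zariski open set $\Omega\subset W^I$ such that all the sets $Z_J(G)$ are finite for $G\in\Omega$.

For such $G$, the points of $Z_J(G)$ are isolated solutions of the homogenized system on $\mathbb P^\nu\times\mathbb P^1\times\mathbb P^{j-1}$. Their number is at most the coefficient of $a^\nu bc^{j-1}$ in
\[
(\delta a+b)^j\bigl((\delta-1)a+b+c\bigr)^\nu .
\]
This coefficient is zero if $j>\nu+1$. Otherwise it is the coefficient of $a^\nu b$ in
\[
\binom\nu{j-1}(\delta a+b)^j\bigl((\delta-1)a+b\bigr)^{\nu-j+1},
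\]
which equals $j(\beta_{j-1}+\beta_j)$. Here $\beta_i=\binom\nu i\delta^i(\delta-1)^{\nu-i}$ for $0\le i\le\nu$, with $0^0=1$, and $\beta_{\nu+1}=0$. Since $\sum_i\beta_i=(2\delta-1)^\nu$, we obtain
\begin{equation}\label{count}
|Z_J(G)|\le(\nu+1)(2\delta-1)^\nu\qquad(G\in\Omega).
\end{equation}

\emph{Step 2. A critical point satisfying the inequalities.}
Consider the tuples
\[
G_i=g_i-2u^L+u^Le_i,\qquad i\in I,
\]
where each $e_i\in W$ has coefficients in $\R$ whose absolute values sum to less than $1$. The set of these tuples contains a product of infinite sets, one for each coefficient, so it is Zariski dense in $W^I$. Fix such a tuple $G\in\Omega$.

On the cube $K=[-1,1]^{\nu+1}\subset R^{\nu+1}$ we have $g_i-3u^L\le G_i\le g_i-u^L$. Therefore the set
\[
F=\{v\in K\mid G_i(v)\ge0\text{ for all }i\in I\}
\]
contains $v^0$, and all $g_i$ are positive on $F$.

Over $\R$, a nonempty set of this form has two properties. First, the coordinate $\varepsilon$ attains its minimum on it. Second, at a minimum point in the interior of the cube the set $J$ of active constraints is nonempty, and the vectors $\nabla_yG_i$, $i\in J$, are linearly dependent. Otherwise the implicit function theorem would allow us to decrease $\varepsilon$. For fixed degrees both properties are first-order statements, so they hold over $R$.

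Let $v^*=(y^*,\varepsilon^*)$ minimize $\varepsilon$ on $F$. Then $0<\varepsilon^*\le\varepsilon^0$, and each coordinate of $y^*$ has absolute value less than $\varepsilon^*$. So the coordinates of $v^*$ contain only positive powers of $u$, and $v^*$ is interior to $K$. It follows that $(v^*,[\lambda])\in Z_J(G)$ for some $J$ and $\lambda$.

\emph{Step 3. The denominator of the exponents.}
Let $m$ be the least common denominator of the exponents of $u$ occurring in $v^*$. For $l=0,\dots,m-1$, the rule $u^\alpha\mapsto\exp(2\pi\sqrt{-1}\,l\alpha)u^\alpha$, $\alpha\in\mathbb Q$, defines an automorphism of $C$. It fixes the coefficients of $G$, which lie in $\R[u]$, so it preserves $Z_J(G)$. The $m$ images of $v^*$ are distinct by the minimality of $m$. Hence $m\le|Z_J(G)|$. Now use \eqref{count} and write $v^*$ as a tuple of power series in $t=u^{1/m}$.
\end{proof}

\begin{theorem}\label{select}
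Let $x_n\to0$ in $\R^d$, with $x_n\ne0$.

{\rm(a)} Some subsequence $k$-generates a complete collection $\h$ with $m(\h)\le d(2k-3)^{d-1}$.

{\rm(b)} Some subsequence $k$-generates a collection, not necessarily complete, in such a way that all remainders in \eqref{gen} are zero.
\end{theorem}

\begin{proof}
We may assume that $x_n/\|x_n\|$ converges. Choose linear coordinates $x=(u,y)\in\R\times\R^{d-1}$ in which the limit is $(1,0)$. Then $u_n>0$ for large $n$, and $y_n=o(u_n)$.

(a) Let $E\subset\cP$ consist of the polynomials of degree at most $k-1$ in $y$. Apply Lemma~\ref{basis} to $E$ and expand $u^k$ in the resulting basis. Since $u_n^k>0$, some $p_i$ has a nonzero coefficient. Let $r$ now denote the first such index. Then $u_n^k/p_r(x_n)$ has a finite positive limit. Replace $p_r$ by $u^k$ and move the later $p_i$ to the list of the $q_j$. We obtain a basis of $E$ that satisfies \eqref{chain} and has $p_r=u^k$.

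For a suitable $(\varepsilon_n)\in S(0)$ and large $n$, all the polynomials
\begin{equation}\label{system}
p_r,\qquad\varepsilon p_i-p_{i+1}\ \ (i<r),\qquad\varepsilon p_r\pm q_j,\qquad\varepsilon u\pm y_j,\qquad\varepsilon\pm y_j,\qquad\varepsilon
\end{equation}
are positive at $(x_n,\varepsilon_n)$. Apply Lemma~\ref{curve} with $\nu=d-1$ and $\delta=k-1$. It gives $m\le d(2k-3)^{d-1}$ and series $x(t)=(t^m,y(t))$ and $\varepsilon(t)$ without constant terms on which the polynomials \eqref{system} are positive.

Put $N=km$, so that $p_r(x(t))=t^N$. Since $\varepsilon(t)$ is positive and has positive order, descending induction on $i$ shows that the series $p_i(x(t))$ are positive and have strictly increasing orders. Likewise, each $q_j(x(t))$ has order greater than $N$, and each $y_j(t)$ has order greater than $m$.

Let $\h$ consist of the coefficients of $t,\dots,t^N$ in $x(t)$. It is complete and has multiplicity $m$. For each $p\in\cP$, the series $p(x(t))$ and $p(\gamma_\h(t))$ agree through degree $N$. Add to the $q_j$ all monomials of degree $k$ in $y$. They are $o(u_n^k)$ along the sequence and $o(t^N)$ along the arc. The result is a basis of $\cP$ that is adapted to $\h$ and satisfies \eqref{chain}. Proposition~\ref{crit} completes the proof of (a).

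(b) Apply Lemma~\ref{basis} to the whole of $\cP$ and leave the basis unchanged. We have $r\ge1$ because $u_n>0$. Apply Lemma~\ref{curve} to \eqref{system} with $\delta=k$. Let $N$ be the order of $p_r(x(t))$, and define $\h$ as before. The basis is again adapted to $\h$. Proposition~\ref{crit} gives a scale for which \eqref{genp} is exact for the $p_i$ when $n$ is large. It is also exact for the $q_j$, since $q_j(x_n)=0$ and $c_s(q_j)=0$ for $s\le N$.
\end{proof}

Large multiplicities cannot be avoided, even for monomial curves.

\begin{proposition}\label{lower}
Let $m_0=1+(k-1)+\dots+(k-1)^{d-1}$. There is a closed semialgebraic curve $Q\subset\R^d$ issuing from $0$ such that every complete $k$-tangent collection to $Q$ at $0$ has multiplicity at least $m_0$.
\end{proposition}

\begin{proof}
Put $a_1=0$ and $a_{i+1}=(k-1)a_i+1$, so that $a_{d+1}=m_0$. Let
\[
Q=\{(u^{m_0+a_1},\dots,u^{m_0+a_d})\mid u\ge0\},
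\]
and denote the coordinates by $\xi_1,\dots,\xi_d$. Suppose that points $x_n\in Q$, with parameters $u_n$, $k$-generate a complete collection $\h$ of multiplicity $m$. Relation \eqref{gen} with $j=k$ reads $x_n^{\otimes k}=\sigma_{km,n}(h_m^{\otimes k}+o(1))$. Hence $u_n^{km_0}/\sigma_{km,n}$ has a finite positive limit.

Let $v(p)$ be the order of $p(\gamma_\h(t))$ at $t=0$. By \eqref{genp}, $p(x_n)$ is equivalent to a nonzero multiple of $\sigma_{v(p),n}$ if $v(p)\le km$, and is $o(\sigma_{km,n})$ otherwise. Consequently, if $p,q\in\cP$ restrict to $u^\alpha$ and $u^\beta$ on $Q$, with $\alpha<\beta\le km_0$, then $v(p)<v(q)\le km$.

Applied to the pairs $(\xi_1,\xi_i)$, $i>1$, this shows that $v(\xi_1)=m$ and that the integers $b_i=v(\xi_i)-m$ are finite. Applied to the pairs $(\xi_i^{k-1},\xi_1^{k-2}\xi_{i+1})$, $i<d$, and $(\xi_d^{k-1},\xi_1^k)$, it gives
\[
b_{i+1}\ge(k-1)b_i+1\quad(i<d),\qquad m\ge(k-1)b_d+1.
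\]
Since $b_1=0$, we get $b_i\ge a_i$ and $m\ge m_0$.
\end{proof}

\begin{remark}\label{bounds}
Let $M(d,k)$ be the least bound on the multiplicity for which Theorem~\ref{select}(a) is true. We have proved that
\[
\sum_{i=0}^{d-1}(k-1)^i\le M(d,k)\le d(2k-3)^{d-1}.
\]
Thus $M(d,2)=d$. For fixed $d$, the number $M(d,k)$ has exact order $k^{d-1}$, and for fixed $k\ge3$ it grows exponentially in $d$. We do not determine its exact value for $k\ge3$.
\end{remark}

\section{No-gap optimality conditions for smooth constrained problems}

We now consider the problem
\[
\text{minimize }f(x)\text{ subject to }x\in Q,
\]
where $f:X\to\R$ is $k$ times Fr\'echet differentiable at $\bar x\in Q$. The \emph{growth constant of order $k$} is
\[
\mu_k=\liminf_{x\to\bar x,\ x\in Q\setminus\{\bar x\}}\frac{f(x)-f(\bar x)}{\|x-\bar x\|^k}\in[-\infty,+\infty],
\]
with $\mu_k=+\infty$ if $\bar x$ is isolated in $Q$. A local minimizer has $\mu_k\ge0$. The point $\bar x$ is a \emph{strict local minimizer of order $k$} if $\mu_k>0$, that is, if $f(x)\ge f(\bar x)+c\|x-\bar x\|^k$ on $Q$ near $\bar x$ for some $c>0$.

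\begin{theorem}\label{nec}
Let $X$ be any normed space. If $\bar x$ is a local minimizer of $f$ over $Q$, or merely if $\mu_k\ge0$, then $Df(\h)\succeq0$ for every $k$-tangent collection $\h$ of length $N\le k\,m(\h)$.
\end{theorem}

\begin{proof}
Let $(x_n)\subset Q$ $k$-generate $\h$, and put $m=m(\h)$. We have $B_{s,k}(\h)=0$ for $s<km$, and $B_{N,k}(\h)=h_m^{\otimes k}$ if $N=km$. So \eqref{gen} with $j=k$ gives
\begin{equation}\label{norm}
\frac{\|x_n-\bar x\|^k}{\sigma_{N,n}}\longrightarrow
\begin{cases}\|h_m\|^k&\text{if }N=km,\\0&\text{if }N<km.\end{cases}
\end{equation}
The remainder in Taylor's formula of order $k$ is therefore $o(\sigma_{N,n})$. Apply $f^{(j)}(\bar x)/j!$ to \eqref{gen} and sum over $j$. This yields
\begin{equation}\label{taylor}
f(x_n)-f(\bar x)=\sum_{s=1}^N\sigma_{s,n}D_sf(\h)+o(\sigma_{N,n}).
\end{equation}
If $D_sf(\h)$ is the first nonzero entry of $Df(\h)$, it is the limit of $(f(x_n)-f(\bar x))/\sigma_{s,n}$. By \eqref{norm} and $\mu_k\ge0$, the negative part of $f(x_n)-f(\bar x)$ is $o(\sigma_{N,n})$. Hence this limit is nonnegative.
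\end{proof}

\begin{remark}
Theorem~\ref{nec} contains \cite[Theorem 1]{G}. Suppose that $Df(h_1,\dots,h_{k-1})=0$. The first line of \eqref{gor} follows by taking the admissible collection $(h_1,\dots,h_{k-1},w)$. For the second line, take the collection $\hat\h$ of Proposition~\ref{old}(b). It has length $2k-1$ and multiplicity at least $2$, and $Df(\hat\h)=(0,\dots,0,f'(\bar x)w)$.
\end{remark}

For a complete collection $\h$ of multiplicity $m$, put
\[
\kappa(\h)=\begin{cases}
+\infty&\text{if }(D_1f(\h),\dots,D_{km-1}f(\h))\succ0,\\
-\infty&\text{if }(D_1f(\h),\dots,D_{km-1}f(\h))\prec0,\\
D_{km}f(\h)/\|h_m\|^k&\text{otherwise.}
\end{cases}
\]
Let $[f]$ be the class of functions that are $k$ times Fr\'echet differentiable at $\bar x$ and have there the same derivatives of orders $0,\dots,k$ as $f$. The following theorem is our main result.

\begin{theorem}\label{main}
Let $\dim X=d<\infty$, let $Q\subset X$ be arbitrary, and let $\bar x$ be a nonisolated point of $Q$. Denote by $\mathcal T^kQ(\bar x)$ the set of complete $k$-tangent collections to $Q$ at $\bar x$ of multiplicity at most $d(2k-3)^{d-1}$. Then, for every $f$ that is $k$ times Fr\'echet differentiable at $\bar x$,
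\begin{equation}\label{formula}
\mu_k=\min\{\kappa(\h)\mid\h\in\mathcal T^kQ(\bar x)\}.
\end{equation}
Moreover, the following three statements are equivalent:
\begin{itemize}
\item[(N1)] $Df(\h)\succeq0$ for all $\h\in\mathcal T^kQ(\bar x)$;
\item[(N2)] $\mu_k\ge0$;
\item[(N3)] $\bar x$ is a local minimizer over $Q$ of some function in $[f]$.
\end{itemize}
The following three statements are also equivalent:
\begin{itemize}
\item[(S1)] $Df(\h)\succ0$ for all $\h\in\mathcal T^kQ(\bar x)$;
\item[(S2)] $\bar x$ is a strict local minimizer of order $k$ of $f$ over $Q$;
\item[(S3)] $\bar x$ is a local minimizer over $Q$ of every function in $[f]$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\bar x=0$ and $f(0)=0$. Suppose that $(x_n)\subset Q$ $k$-generates a complete collection $\h$. Relations \eqref{norm} and \eqref{taylor}, whose derivation did not use minimality, show that $x_n\ne0$ for large $n$ and
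\begin{equation}\label{limit}
f(x_n)/\|x_n\|^k\longrightarrow\kappa(\h).
\end{equation}
Hence $\mu_k\le\kappa(\h)$. Conversely, choose $x_n\to0$ in $Q\setminus\{0\}$ with $f(x_n)/\|x_n\|^k\to\mu_k$. By Theorem~\ref{select}(a), a subsequence $k$-generates some $\h\in\mathcal T^kQ(0)$, and \eqref{limit} gives $\kappa(\h)=\mu_k$. This proves \eqref{formula}.

By definition, $\kappa(\h)\ge0$ is equivalent to $Df(\h)\succeq0$, and $\kappa(\h)>0$ to $Df(\h)\succ0$. Since the minimum in \eqref{formula} is attained, we obtain (N1)$\Leftrightarrow$(N2) and (S1)$\Leftrightarrow$(S2).

By Taylor's formula, all functions in $[f]$ have the same $\mu_k$. Thus (N3)$\Rightarrow$(N2) and (S2)$\Rightarrow$(S3).

Assume (N2), and let $|\cdot|$ be a Euclidean norm on $X$. The function
\[
\omega(r)=\sup\bigl\{\max(0,-f(x))/|x|^k\bigm|x\in Q,\ 0<|x|\le r\bigr\}
\]
tends to $0$ as $r\to0$. Choose $i_0$ with $\omega(2^{-i_0})<\infty$. Take a smooth function $\chi\ge0$ supported in $\{1/4\le|x|\le2\}$ and equal to $1$ on $\{1/2\le|x|\le1\}$. Put
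\[
\psi(x)=\sum_{i\ge i_0}\bigl(\omega(2^{-i})+2^{-i}\bigr)2^{-ik}\chi(2^ix).
\]
The sum is locally finite away from $0$, and each point lies in at most four of the supports. So $\psi^{(j)}(x)=o(|x|^{k-j})$ as $x\to0$, for $0\le j\le k$. Hence $\psi$ is of class $C^k$ and $f+\psi\in[f]$. If $x\in Q$ and $2^{-i-1}\le|x|\le2^{-i}$ with $i\ge i_0$, then $f(x)+\psi(x)\ge2^{-i(k+1)}>0$. This proves (N3), with a strict minimum.

Finally, suppose that (S2) fails, so that $\mu_k\le0$. Take $x_n\to0$ in $Q\setminus\{0\}$ with $f(x_n)/\|x_n\|^k\to\mu_k$. The growth constant of $-f$ on the set $\{0,x_1,x_2,\dots\}$ is $-\mu_k\ge0$. The preceding construction gives $\psi$ such that $f-\psi\in[f]$ and $(f-\psi)(x_n)<0$ for large $n$. Thus (S3) fails.
\end{proof}

\begin{remark}
The theorem is sharp in three respects.

(i) By (N3), condition (N1) implies every necessary condition for a local minimum that depends only on $Q$ and $f'(\bar x),\dots,f^{(k)}(\bar x)$. By (S3), condition (S1) follows from every sufficient condition of this kind.

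(ii) The bound on the multiplicity cannot be lowered below the number $m_0$ of Proposition~\ref{lower}. With a smaller bound, (N1) and (S1) would hold vacuously on the curve constructed there, although $f=-\xi_1^k$ has $\mu_k<0$.

(iii) Finite dimension is essential, as a classical example shows. Let $Q=X=\ell^2$, $\bar x=0$, $k=3$, and $f(x)=\sum_i(i^{-1}\xi_i^2-\xi_i^3)$. For every complete $\h$ of multiplicity $m$, the first nonzero entry of $Df(\h)$ is $\frac12f''(0)[h_m,h_m]>0$. Yet $f(2e_i/i)=-4/i^3<0$, where $e_i$ are the standard basis vectors.
\end{remark}

\begin{remark}
For $k=2$ and a complete collection, relation \eqref{gen} with $j=2$ only adds the requirement $\sigma_{2m,n}\sim\sigma_{m,n}^2$. Condition (N1) becomes
\[
\Bigl(f'(\bar x)h_m,\ \dots,\ f'(\bar x)h_{2m-1},\ f'(\bar x)h_{2m}+\tfrac12f''(\bar x)[h_m,h_m]\Bigr)\succeq0,\qquad m\le d.
\]
The case $m=1$ is the usual condition along parabolas. In general one needs up to $d-1$ intermediate directions between the linear and the quadratic terms.
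\end{remark}

For sets defined by smooth constraints satisfying an error bound, the collections can be computed from derivatives alone. In the next corollary inactive constraints are omitted, and an equation is treated as two inequalities.

\begin{corollary}
Let $\dim X=d<\infty$ and $Q=\{x\mid g_i(x)\le0,\ i=1,\dots,p\}$, where the $g_i$ are $k$ times Fr\'echet differentiable at $\bar x$ and $g_i(\bar x)=0$. Suppose that, for some $L>0$,
\[
\operatorname{dist}(x,Q)\le L\max\{0,g_1(x),\dots,g_p(x)\}\qquad\text{near }\bar x.
\]
Then $\bar x$ is a strict local minimizer of order $k$ if and only if there is no complete collection $\h$ with $m(\h)\le d(2k-3)^{d-1}$ such that
\[
Df(\h)\preceq0,\qquad Dg_i(\h)\preceq0\quad(i=1,\dots,p).
\]
\end{corollary}

\begin{proof}
We show that a complete collection $\h$ is $k$-tangent exactly when $Dg_i(\h)\preceq0$ for all $i$. Necessity is Theorem~\ref{nec} applied to $-g_i$. Conversely, since $N=k\,m(\h)$, Taylor's formula gives
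\[
g_i(\bar x+\gamma_\h(t))=\sum_{s=1}^Nt^sD_sg_i(\h)+o(t^N).
\]
If $Dg_i(\h)\preceq0$, the positive part of this expression is $o(t^N)$ as $t\to0+$. By the error bound $\h$ is admissible, and hence $k$-tangent.

If $\bar x$ is not isolated in $Q$, the assertion now follows from Theorem~\ref{main}. If it is isolated, \eqref{norm} shows that there are no complete $k$-tangent collections, and both statements are true.
\end{proof}

For a polynomial objective we can characterize local minimality itself, without any growth assumption.

\begin{corollary}
Let $\dim X<\infty$, let $Q\subset X$ be arbitrary, and let $f$ be a polynomial of degree at most $k$. Then $\bar x\in Q$ is a local minimizer of $f$ over $Q$ if and only if $Df(\h)\succeq0$ for all $k$-tangent collections $\h$, of any length.
\end{corollary}

\begin{proof}
Taylor's formula has no remainder, so \eqref{taylor} holds for collections of any length. This gives necessity. If $\bar x$ is not a local minimizer, take $x_n\to\bar x$ in $Q$ with $f(x_n)<f(\bar x)$. By Theorem~\ref{select}(b), along a subsequence \eqref{taylor} holds without remainder for some $k$-tangent $\h$. Its left side is negative, so $Df(\h)\prec0$.
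\end{proof}

\begin{example}\label{ex2}
Consider $f=\xi_1\xi_3-\xi_2^2$ on the curves $Q_c$ of Example~\ref{ex1}. On $Q_c$ we have $f=(c-1)u^{2+2\theta}$. Thus the origin is a strict minimizer for $c>1$ and a strict maximizer for $c<1$. Conditions \eqref{gor} hold at every order for $c=2$. Since the tangent sets in them do not depend on $c$, they also hold at every order for $c<1$.

The conditions of order three obtained here separate the two cases. For the collection $\h^c$ we have $f(\gamma_{\h^c}(t))=(c-1)t^{12}$, so the only possibly nonzero entry of $Df(\h^c)$ is $D_{12}f(\h^c)=c-1$. For $c<1$, Theorem~\ref{nec} shows that the origin is not a local minimizer. For $c>1$, every sequence in $Q_c\setminus\{0\}$ tending to $0$ $3$-generates $\h^c$, and \eqref{limit} gives $\mu_3=\kappa(\h^c)=+\infty$. The origin is then a strict local minimizer of order three.
\end{example}

\end{document}
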